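# CONVERSE THEOREMS FOR MINIMAX PROBLEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we characterize the continuous functions whose minimax problem is solvable under every choice of compact convex constraints, and those whose interior penalty approximations are always solvable.

The first property holds if and only if there is a saddle point on every product of two line segments. The second holds if and only if convexity and concavity fail only along segments on which the two variables do not interact. For a real analytic function this means that it is convex-concave or separable.

It is also shown that quasiconvexity-quasiconcavity is necessary for the first property, if the function is $C^2$ and its mixed derivatives are nondegenerate on a dense set. Under rank conditions we obtain similar converses for smooth nonzero-sum games.

## INTRODUCTION

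A method for constrained minimax problems is useful only if the problems it sets up have solutions. Since the constraints vary from one application to another, one wants to know which objective functions keep a saddle point whatever convex constraints are imposed.

H. Sasai [1] approximated the constrained problem by unconstrained problems with a convex-concave penalty. For a convex-concave objective he proved that these have saddle points, whose limit points solve the original problem. His convergence proof uses only the continuity of the objective. Thus the scope of the method is decided by existence alone.

Many sufficient conditions for existence are known, the standard one being that of M. Sion [2]; see the survey [3]. For nonzero-sum games they include quasiconvexity [4], [5], a potential [6] and submodularity [7].

Necessary and sufficient conditions have been given for one fixed pair of sets [8], [9]. They cannot force convexity, because a function may be changed at will away from the row and the column of a saddle point.

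The closest earlier result known to us is that of L. S. Shapley [10]: a matrix has a saddle point if all its $2\times2$ submatrices have one. Converse existence theorems are also known for congestion games [11] and cost sharing games [12].

We prove the following results.

- Solvability under all convex constraints is equivalent to solvability on pairs of segments (Theorem 1). Only semicontinuity is required.
- We give an explicit necessary and sufficient condition on a continuous objective for the penalty problems of [1] to be always solvable (Theorem 2).
- A $C^1$ function which is solvable under all convex constraints satisfies either Sion's condition everywhere or Shapley's condition on an open box (Theorem 3). In the nondegenerate case this is an exact converse of Sion's theorem.
- A real analytic two-person game satisfying a rank condition has an equilibrium under all convex constraints and penalties if and only if it is convex or has a weighted potential (Theorem 4). Without penalties, and under another rank condition, the alternative to quasiconvexity is a local ordinal potential (Theorem 5).

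Combining two strategies at a time, as in Theorem 1, is an old device in minimax theory [13], [14]. Inequality (4) below is the familiar monotonicity inequality for saddle points [15].

## STATEMENT OF PROBLEM

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be open convex sets, and let $f$ be continuous on $\mathcal X\times\mathcal U$. The variable $x$ minimizes and $u$ maximizes. All strategy sets are nonempty, and a *box* is a product of two nonempty open convex sets.

For compact $X$ and $U$, a saddle point on $X\times U$ exists if and only if

$$\inf_{x\in X}\sup_{u\in U}f(x,u)=\sup_{u\in U}\inf_{x\in X}f(x,u).\tag{1}$$

The saddle points are then all the pairs of optimal strategies.

As in [1], consider the constraint sets

$$X_1=\{x: g_i(x)\ge0\ \text{for all } i\},\quad X_1^0=\{x:g_i(x)>0\ \text{for all } i\},\quad X_2=\{x:\tilde g_j(x)=0\ \text{for all } j\},$$

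and the sets $U_1,U_1^0,U_2$ defined in the same way by functions $h_k,\tilde h_\ell$. A finite system of continuous constraint functions is called *admissible* if:

(c₁) $g_i,h_k$ are concave and $\tilde g_j^2,\tilde h_\ell^2$ are convex.

(c₂) $X_1\subset\mathcal X$ and $U_1\subset\mathcal U$ are compact, and $X_1^0\cap X_2$, $U_1^0\cap U_2$ are nonempty.

For $r>0$ the penalty function of [1] is

$$P(x,u,r)=f(x,u)+\sum_i\frac r{g_i(x)}+\sum_j\frac{\tilde g_j^2(x)}r-\sum_k\frac r{h_k(u)}-\sum_\ell\frac{\tilde h_\ell^2(u)}r .$$

Our problem is to characterize the following two properties of $f$.

**Property (O)** "For every admissible system, $f$ has a saddle point on $(X_1\cap X_2)\times(U_1\cap U_2)$."

**Property (A)** "For every admissible system and every $r>0$, $P(\cdot,\cdot,r)$ has a saddle point on $X_1^0\times U_1^0$."

Every compact convex $X\subset\mathcal X$ is of the form $X_1\cap X_2$: take $\tilde g=\operatorname{dist}(\cdot,X)$ and $g=\delta-\tilde g$ with small $\delta>0$. Hence (O) says that $f$ has a saddle point on every product of compact convex sets.

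We call $f$ *separable* on a product set if it has the form $\alpha(x)+\beta(u)$ there.

An open segment $(p,q)$ is a *hump* at $u$ if $f(\cdot,u)$ lies strictly above its chord over $[p,q]$ at every point of $(p,q)$. Likewise $(v,w)$ is a *dip* at $x$ if $f(x,\cdot)$ lies strictly below its chord there. A point at which the graph is above some chord belongs to a hump, so $f$ is convex-concave exactly when it has no humps and no dips. We shall use a weaker condition.

**Condition (H)** "$f$ is separable on $[p,q]\times\mathcal U$ whenever $(p,q)$ is a hump at some $u$, and on $\mathcal X\times[v,w]$ whenever $(v,w)$ is a dip at some $x$."

We call $f$ *nested* on a box $O\times O'$ if, for every $c$, the sets $\{u\in O':f(x,u)\le c\}$, $x\in O$, are totally ordered by inclusion. This is Shapley's condition. Indeed it fails exactly when some $2\times2$ submatrix has both entries of one diagonal smaller than both entries of the other, that is, has no saddle point.

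Finally, in a *game* $(f_1,f_2)$ the first player minimizes $f_1$ in $x$ and the second minimizes $f_2$ in $u$. An *equilibrium* always means a Nash equilibrium in pure strategies. The minimax problem is the game $(f,-f)$.

## THEOREMS

We use two known existence theorems for compact convex sets in Euclidean spaces. A continuous quasiconvex-quasiconcave function has a saddle point [2]. A game of finitely many players with continuous costs, each quasiconvex in the player's own variable, has an equilibrium [4], [5].

**THEOREM 1.** *The function $f$ has Property (O) if and only if it has a saddle point on every product of two segments.*

*More generally, let $\mathcal X,\mathcal U$ be convex subsets of Hausdorff topological vector spaces, and let the real function $f$ be lower semicontinuous in $x$ and upper semicontinuous in $u$. If (1) holds on every product of two segments, it holds for every compact convex $X$ and every convex $U$.*

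PROOF. It suffices to prove the second statement. Let $\mathcal K$ be either the family of all segments in $\mathcal U$, including points, or the family of all polytopes in $\mathcal U$. We first show:

(∗) If (1) holds on $S\times K$ for all segments $S$ and all $K\in\mathcal K$, it holds on $X\times K$ for all convex $X$ and all $K\in\mathcal K$.

Let $c>\sup_K\inf_Xf$. Say that $x\in X$ *covers* a subset of $K$ if $f(x,\cdot)<c$ on it. The sets $\{u:f(x,u)<c\}$ form an open covering of the compact set $K$. Hence every subset of sufficiently small diameter is covered by some point.

Suppose that $K'\in\mathcal K$ is the union of two compact sets, covered by $p$ and $q$ respectively. By upper semicontinuity $\sup_{K'}\inf_{[p,q]}f<c$. By (1) on $[p,q]\times K'$, one point of $[p,q]$ covers $K'$.

Finitely many successive cuts by hyperplanes divide $K$ into small members of $\mathcal K$. Undoing the cuts one at a time, we find a point covering $K$. Thus $\inf_X\sup_Kf\le c$, which proves (∗).

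Apply (∗) to the family of segments, with the players exchanged. It gives (1) on $S\times U$ for every segment $S$ and every convex $U$. Now apply (∗) to the family of polytopes. It gives (1) on $X\times K$ for every polytope $K$.

Finally let $X$ be compact and $c>\sup_U\inf_Xf$. We have shown that the closed sets $\{x\in X:f(x,u)\le c\}$, $u\in U$, have the finite intersection property. They have a common point, and (1) follows. ∎

**THEOREM 2.** *For a continuous $f$ the following are equivalent.*

*(a) $f$ has Property (A).*

*(b) For one fixed $r>0$, $P(\cdot,\cdot,r)$ has a saddle point on $X_1^0\times U_1^0$ for every admissible system of affine inequalities.*

*(c) For all vectors $a,b$, the function $f+\langle a,x\rangle+\langle b,u\rangle$ has a saddle point on every product of two segments.*

*(d) $f$ satisfies Condition (H).*

PROOF. Clearly (a) implies (b).

**(b) implies (c).** Put $F=f+\langle a,x\rangle+\langle b,u\rangle$. Let $X=\{l_i\ge0\}\subset\mathcal X$ and $U=\{l'_k\ge0\}\subset\mathcal U$ be polytopes with interior points, the $l_i,l_k'$ being nonconstant affine functions. For small $\varepsilon>0$ use the constraints

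$$g_i=l_i/\varepsilon,\quad g_0=\varepsilon r(1-\varepsilon\langle a,x\rangle),\quad h_k=l_k'/\varepsilon,\quad h_0=\varepsilon r(1+\varepsilon\langle b,u\rangle).$$

Then, uniformly on the interior of $X\times U$,

$$P=F+\varepsilon r\sum_i 1/l_i(x)-\varepsilon r\sum_k 1/l'_k(u)+O(\varepsilon).$$

So a saddle point $(x_\varepsilon,u_\varepsilon)$ of $P$ satisfies

$$F(x_\varepsilon,u_\varepsilon)\le F(x,u_\varepsilon)+\varepsilon r\sum_i1/l_i(x)+O(\varepsilon)$$

for each interior $x$, and a similar inequality in $u$. As in [1], any limit point for $\varepsilon\to0$ is a saddle point of $F$ on $X\times U$. Every segment is a Hausdorff limit of such polytopes, and (1) passes to the limit.

**(c) implies (d).** By symmetry it suffices to treat humps. Restrict $f$ to the product of a segment in $\mathcal X$ and an arbitrary segment $T$ in $\mathcal U$. We regard both as real intervals and write $f(s,t)$.

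Let $J$ and $T'\subset T$ be compact intervals. Say that $s_0$ is *raised in $J$ over $T'$* if there are points $p'<s_0<q'$ of $J$ such that, for every $t\in T'$, $f(s_0,t)$ is strictly above the chord of $f(\cdot,t)$ over $[p',q']$.

By compactness the same then holds for all $s$ with $|s-s_0|<\delta$, for some $\delta>0$. No such $s$ minimizes $f(s,t)-as$ on $J$, whatever $a\in\mathbb R$ and $t\in T'$ may be. Let $\sigma_J(t)$ be the slope at $s_0$ of the convex envelope of $f(\cdot,t)$ on $J$. It is the unique $a$ for which $f(s,t)-as$ has minimizers in $J$ on both sides of $s_0$.

*Step 1. If $s_0$ is raised in $J$ over $T'$, then $\sigma_J$ is constant on $T'$.*

Let $[t_0,t_1]\subset T'$, and consider $F_{a,b}=f-as+bt$ on $J\times[t_0,t_1]$. It has a saddle point by (c). Hence each optimal $s$ is a best reply to some $t$, and so $|s-s_0|\ge\delta$.

Fix $b$. The set of $a$ having an optimal $s$ to the left of $s_0$ is closed, and so is the set of $a$ having one to the right. Both are nonempty, as we see by letting $a\to\mp\infty$, and they cover $\mathbb R$. So they have a common point $a(b)$. Thus $F_{a(b),b}$ has saddle points $(s^-(b),t(b))$ and $(s^+(b),t(b))$ with

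$$s^-(b)\le s_0-\delta,\qquad s^+(b)\ge s_0+\delta.\tag{2}$$

If $(s,t)$ and $(s',t')$ are saddle points of $F_{a,b}$ and $F_{a',b'}$, then

$$F_{a,b}(s,t')\le F_{a,b}(s',t),\qquad F_{a',b'}(s',t)\le F_{a',b'}(s,t').\tag{3}$$

Adding these, we have

$$(a-a')(s'-s)\le(b-b')(t-t').\tag{4}$$

By (2) we can take $s$ and $s'$ on opposite sides of $s_0$, in either order. Therefore

$$2\delta\,|a(b)-a(b')|\le(b-b')\,(t(b)-t(b')).\tag{5}$$

For $b'<b$, divide $[b',b]$ into $N$ equal parts and sum (5) over them. This gives

$$2\delta\,|a(b)-a(b')|\le(b-b')(t_1-t_0)/N$$

for every $N$. Hence $a(b)$ is a constant $a$.

As $b\to+\infty$ we have $t(b)\to t_1$, and limit points of $s^\pm(b)$ minimize $f(s,t_1)-as$. So $\sigma_J(t_1)=a$. Letting $b\to-\infty$, we also have $\sigma_J(t_0)=a$.

*Step 2. Let $(p,q)$ be a hump at $t_0\in T'$, and let $s_0$ be raised in $[p,q]$ over $T'$. Then $(p,q)$ is a hump at every $t\in T'$, and $f(q,t)-f(p,t)$ is constant on $T'$.*

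Let $a$ be the slope of the chord at $t_0$. For small $\varepsilon>0$, $s_0$ is also raised in $[p+\varepsilon,q]$ over $T'$. On this interval $q$ is the only minimizer of $f(s,t_0)-as$. By Step 1,

$$\sigma_{[p,q]}(t)=a\ne\sigma_{[p+\varepsilon,q]}(t)\qquad\text{for all }t\in T'.$$

Hence $f(s,t)-as$ has minimizers in $[p,q]$ on both sides of $s_0$, but none in $[p+\varepsilon,s_0]$. Similarly it has none in $[s_0,q-\varepsilon]$. Since $\varepsilon$ is arbitrarily small, its minimizers are exactly $p$ and $q$. This proves Step 2.

Consequently the set of $t$ at which $(p,q)$ is a hump is open in $T$. At a limit point $t_1$ of this set the graph is nowhere below its chord. If it is above the chord somewhere, Step 2 applies near $t_1$. Thus

$$\text{either }(p,q)\text{ is a hump at }t_1,\text{ or }f(\cdot,t_1)\text{ is affine on }[p,q].\tag{6}$$

*Step 3. If $(p',q')\subset(p,q)$ are humps at $t_0$, then $f(p',t)-f(p,t)$ is constant near $t_0$.*

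Choose a compact interval $T'$, a neighborhood of $t_0$ in $T$, over which some point is raised in $[p',q']$. Let $\mathcal H$ be the family of humps $(p'',q'')$ at $t_0$ such that $(p',q')\subset(p'',q'')\subset(p,q)$ and $f(p'',t)-f(p',t)$ is constant on $T'$. It contains $(p',q')$. By Step 2, a hump in $(p,q)$ which contains a member of $\mathcal H$ and shares an end point with it also belongs to $\mathcal H$.

When a hump is enlarged to another hump, the chord over the old interval can only descend. Hence the union of a chain in $\mathcal H$ is a hump, and by continuity it belongs to $\mathcal H$. So $\mathcal H$ has a maximal member $(p^*,q^*)$. Let $l$ be the affine function given by its chord.

Suppose that $f(\cdot,t_0)<l$ somewhere in $[q^*,q]$. Take the first point $q^{**}$ of $[q^*,q]$ at which the slope of the chord from $p^*$ is least. Then $(p^*,q^{**})$ is a larger hump, contrary to maximality. The same argument applies on the left.

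Thus $f(\cdot,t_0)\ge l$ on $[p,q]$. So the graph is not above the chord over $[p,q]$ at $p^*$ or at $q^*$. This forces $(p^*,q^*)=(p,q)$, which proves Step 3.

*Step 4. If $(p,q)$ is a hump at $t_0$, then $f$ is separable on $[p,q]\times T$.*

Let $y(s,t)$ be the height of $f(s,t)$ above the chord of $f(\cdot,t)$ over $[p,q]$. By Steps 2 and 3,

$$\text{if }(p',q')\subset(p,q)\text{ are humps at }t,\text{ then }y(p',\cdot)\text{ and }y(q',\cdot)\text{ are constant near }t.\tag{7}$$

Let $s\in(p,q)$ and $0<c<y(s,t_0)$. Let $(p',q')$ be the component of $\{y(\cdot,t_0)>c\}$ containing $s$. The set of $t$ at which both $(p,q)$ and $(p',q')$ are humps is open in $T$. Let $I$ be its component containing $t_0$. By (7),

$$y(p',t)=y(q',t)=c<y(s,t)\qquad\text{for }t\in I.\tag{8}$$

If $I\ne T$, then $I$ has an end point $t_1\in T\setminus I$. Since $y(p',t_1)=c>0$, (6) shows that $(p,q)$ is a hump at $t_1$. Hence $(p',q')$ is not, and (6) gives $y(\cdot,t_1)=c$ on $[p',q']$.

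Let $q''$ be the first point of $[q',q]$ minimizing $(y(q'',t_1)-c)/(q''-s)$. The minimum is negative, so $(s,q'')$ is a hump at $t_1$. By (7), $y(s,t)=c$ near $t_1$. This contradicts (8).

Therefore $I=T$. Since $c$ was arbitrary, $y(s,t)\ge y(s,t_0)$ for all $t$. As $(p,q)$ is a hump at every $t$, we may exchange $t$ and $t_0$, and $y$ does not depend on $t$. Neither does the slope of the chord, by Step 2. This proves Step 4, and (H) follows because $T$ was arbitrary.

**(d) implies (a).** First we show that (H) gives a saddle point on a product of segments $S\times T$.

Let $\alpha_t\ge0$ be the difference between $f(\cdot,t)$ and its convex envelope on $S$. If $\alpha_t(s)>0$, then $\alpha_t(s)$ is the height of $f(s,t)$ above the chord of a hump. By (H) this height is the same at any $t'$, so $\alpha_{t'}(s)\ge\alpha_t(s)$. Hence $\alpha_t=\alpha$ does not depend on $t$. Similarly the concave envelope in $t$ exceeds $f$ by a function $\beta(t)\ge0$ alone.

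The function $F=f-\alpha+\beta$ is continuous and convex-concave, so it has a saddle point. Let $\bar s$ and $\bar t$ be its smallest optimal strategies. On each component of $\{\alpha>0\}$, $F$ is separable and affine in $s$, and so $\max_tF$ is affine there. The smallest minimizer $\bar s$ cannot lie in such an open interval. Thus $\alpha(\bar s)=0$, and likewise $\beta(\bar t)=0$. Then

$$f(\bar s,t)\le F(\bar s,t)\le F(\bar s,\bar t)=f(\bar s,\bar t)\le F(s,\bar t)\le f(s,\bar t).$$

By Theorem 1, (H) therefore gives a saddle point on every product of compact convex sets.

Now write $P=f+\pi(x)-\rho(u)$, where $\pi,\rho$ are convex on the open convex sets $X_1^0,U_1^0$. Every hump or dip of $P$ is one of $f$. So $P$ satisfies (H) on $X_1^0\times U_1^0$.

Let $|f|\le D$ on $X_1\times U_1$, and fix $(x_0,u_0)\in X_1^0\times U_1^0$. The sets

$$X=\{x\in X_1^0:\pi(x)\le\pi(x_0)+2D\},\qquad U=\{u\in U_1^0:\rho(u)\le\rho(u_0)+2D\}$$

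are compact and convex, so $P$ has a saddle point on $X\times U$. A point outside $X$ is always worse for the minimizer than $x_0$, and similarly for $U$. Hence it is a saddle point on $X_1^0\times U_1^0$. ∎

**COROLLARY 1.** *Suppose that $f$ is not separable on any box of the form $O\times\mathcal U$ or $\mathcal X\times O'$. Then $f$ has Property (A) if and only if it is convex-concave. A real analytic $f$ has Property (A) if and only if it is convex-concave or separable.*

PROOF. Convex-concave functions and separable functions satisfy (H). Conversely, let (H) hold and let $f(\cdot,u_0)$ be above a chord of direction $e$ at a point $x_0$. The same is true for all points near $x_0$ and all directions near $e$.

Choose a basis of such directions and a small open parallelepiped $O$ about $x_0$ with these edges. By (H), each function $f(\cdot,u)-f(\cdot,u_0)$ is locally constant along the edge directions in $O$. So $f$ is separable on $O\times\mathcal U$. If $f$ is analytic, its mixed derivatives then vanish everywhere. Dips are treated in the same way. ∎

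Remark. The function $(x^2-1)^2+u\max(x-1,0)^2$ on $\mathbb R\times(-1,1)$ is neither convex-concave nor separable. It satisfies (H), since all its humps lie in $[-1,1]$. On the other hand $e^{xu}$ has Property (O) by Sion's theorem, but not Property (A).

We turn to differentiable games $(f_1,f_2)$, and put

$$A(x,u)=\nabla_uf_1(x,u),\qquad B(x,u)=\nabla_uf_2(x,u).$$

A triple $(p,q,u)$ is called a *tie* if $\gamma(s)=f_1(p+s(q-p),u)$ satisfies

$$\gamma(0)=\gamma(1)<\gamma(s)\quad(0<s<1),\qquad\gamma'(0)>0>\gamma'(1).$$

**LEMMA.** *Let $f_1,f_2$ be of class $C^1$.*

*(i) Every triple $(p,q,u)$ with $f_1(p,u)=f_1(q,u)$ which is sufficiently near a tie is a tie.*

*(ii) If some $f_1(\cdot,u)$ is not quasiconvex and $G\subset\mathcal X\times\mathcal U$ is open and dense, there is a tie with $(p,u),(q,u)\in G$.*

*(iii) If the game has an equilibrium on every product of two segments, then at a tie no vector $k$ satisfies*

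$$\langle B(p,u),k\rangle<0<\langle B(q,u),k\rangle,\qquad\langle A(p,u)-A(q,u),k\rangle>0.\tag{9}$$

PROOF. After a small change of the triple, $\gamma$ still increases near $0$, decreases near $1$, and exceeds both end values elsewhere. This gives (i).

For (ii), take a segment on which $f_1(\cdot,u)$ has an interior value larger than both end values. By Sard's theorem in one variable there is a regular value $c$ below this interior value and above both end values. A component of $\{f_1(\cdot,u)>c\}$ in the segment gives a tie.

Any small change of $(p,u)$ can be compensated by moving $q$ along the line, and conversely. So we can first move $(p,u)$ into $G$, and then move $(q,u)$ into $G$ by a smaller change.

For (iii), suppose (9) and consider $[p,q]\times[u-\varepsilon k,u+\varepsilon k]$ with small $\varepsilon$. Every best reply of the first player is $p$ or $q$. The only best reply to $p$ is $u+\varepsilon k$, against which $q$ is strictly better than $p$. The only best reply to $q$ is $u-\varepsilon k$, against which $p$ is strictly better than $q$. There is no equilibrium. ∎

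**THEOREM 3.** *Let $f$ be of class $C^1$ and have Property (O). Then either $f$ is quasiconvex-quasiconcave on $\mathcal X\times\mathcal U$, or $f$ is nested on some box.*

PROOF. Suppose that neither holds. By symmetry we may assume that some $f(\cdot,u)$ is not quasiconvex. The open set $G=\{\nabla_uf\ne0\}$ is dense, since a function independent of $u$ is nested. Apply the Lemma to $(f,-f)$, and take a tie $(p_0,q_0,u_0)$ as in (ii).

Here $B=-A$. By (iii), at this tie and at all nearby ties,

$$\nabla_uf(q,u)\text{ is a positive multiple of }\nabla_uf(p,u).\tag{10}$$

Choose linear coordinates $u=(w,t)\in\mathbb R^{m-1}\times\mathbb R$ with $\partial_tf>0$ at $(p_0,u_0)$ and $(q_0,u_0)$. Put $e=q_0-p_0$ and $c_0=f(p_0,u_0)$. Near $(p_0,w_0,c_0)$ the equations

$$f(x,w,\tau)=c,\qquad f(q_0+\theta e,w,\tau)=c$$

define $C^1$ functions $\tau(x,w,c)$ and $\theta(x,w,c)$. Differentiate both equations in $w$:

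$$(\nabla_wf+\partial_tf\,\nabla_w\tau)\big|_{x}=0,\qquad(\partial_ef\,\nabla_w\theta+\nabla_wf+\partial_tf\,\nabla_w\tau)\big|_{q_0+\theta e}=0.$$

By (10) and the first equation, the last two terms of the second cancel. Since $\partial_ef<0$ there, $\theta$ does not depend on $w$. Hence, for $(x,u,c)$ near $(p_0,u_0,c_0)$,

$$f(x,u)\le c\iff t\le\tau(x,w,c)\iff f(q_0+\theta(x,c)e,u)\le c .$$

For fixed $c$ the sets of $u$ defined by the last inequality increase with $\theta$, so they are totally ordered. Take a box about $(p_0,u_0)$ so small that all values of $f$ on it are in this range of $c$. Then $f$ is nested on it, a contradiction. ∎

For a vector $v$ let $Q(v)=|v|^2\,\mathrm{Id}-vv^{T}$. It vanishes for $v=0$, and otherwise it is a positive multiple of the projection on $v^\perp$.

**COROLLARY 2.** *Let $f$ be of class $C^2$, and let*

$$M=Q(\nabla_xf)\,\nabla^2_{xu}f\;Q(\nabla_uf)$$

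*be nonzero on a dense set. (For real analytic $f$ it suffices that $M\ne0$ at one point.) Then $f$ has Property (O) if and only if it is quasiconvex-quasiconcave.*

PROOF. By Sion's theorem and Theorem 3 it suffices to show that $f$ is nested on no box.

Every box contains a point $(x_0,u_0)$ with $M\ne0$. There both gradients are nonzero, and $h^T\nabla^2_{xu}f\,k\ne0$ for some $h\perp\nabla_xf$ and $k\perp\nabla_uf$. Take $C^2$ curves $x(s)$, $u(t)$ through $x_0$, $u_0$ with tangents $h$, $k$, lying in the level sets of $f(\cdot,u_0)$ and $f(x_0,\cdot)$.

The function $f(x(s),u(t))-f(x_0,u_0)$ vanishes on both axes and has a nonzero mixed derivative at the origin. Near the origin it has the sign of $st$ throughout, or that of $-st$ throughout. So the $2\times2$ submatrix given by $s,t=\pm\varepsilon$ has no saddle point. ∎

Remark. For $n,m\ge2$, the condition $M\ne0$ at a given point holds for all polynomials of a given degree at least two, outside a proper algebraic subset. It cannot be omitted: $g(x)h(u)$ has Property (O) for all continuous $g,h$, since they map compact convex sets onto intervals. If $n=1$ or $m=1$, then $M=0$ and the second alternative of Theorem 3 always holds.

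For a smooth game put $H_i=\nabla^2_{xu}f_i$. If $H_1$ or $H_2$ vanishes identically, one player has a dominant strategy and an equilibrium always exists. We exclude this case.

**THEOREM 4.** *Let $f_1,f_2$ be real analytic. Suppose that neither $H_1$ nor $H_2$ vanishes identically, and that one of them has rank at least two at some point. Then the following are equivalent.*

*(a) For all compact convex $X,U$ and all continuous convex $\pi,\rho$ on them, the game $(f_1+\pi(x),f_2+\rho(u))$ has an equilibrium on $X\times U$.*

*(b) The same holds for segments $X,U$ and linear $\pi,\rho$.*

*(c) Either each cost is convex in the player's own variable, or $H_2=\lambda H_1$ for a constant $\lambda>0$, that is, the game has a weighted potential.*

PROOF. In the convex case (a) follows from [4], [5]. If $H_2=\lambda H_1$, then $f_2-\lambda f_1=\alpha(x)+\beta(u)$, and any minimizer of $f_1+\pi+(\beta+\rho)/\lambda$ is an equilibrium [6]. Clearly (a) implies (b).

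Assume (b), and suppose by symmetry that $f_1$ is not convex in $x$. There is a nonempty open set $W$ of triples $(p,q,u)$ for which $f_1(\cdot,u)$ has a negative second derivative along $[p,q]$. A linear $\pi$ makes any one of them a tie. Put

$$\Delta A=A(p,u)-A(q,u),\qquad\Delta B=B(p,u)-B(q,u).$$

A linear $\rho$ replaces $B(p,u)$ and $B(q,u)$ by $\Delta B/2$ and $-\Delta B/2$. By the Lemma, no $k$ has $\langle\Delta B,k\rangle<0<\langle\Delta A,k\rangle$. Hence on $W$

$$\Delta A\wedge\Delta B=0,\qquad\langle\Delta A,\Delta B\rangle\ge0.\tag{11}$$

By analyticity the first relation holds for all triples. Letting $q\to p$, we see that $H_1^Th$ and $H_2^Th$ are linearly dependent for every $h$, at every point.

Suppose that $H_1$ has rank at least two on a box; the case of $H_2$ is the same. At a point of the box write $H_2^Th=\lambda(h)H_1^Th$ whenever $H_1^Th\ne0$. If $H_1^Th$ and $H_1^Th'$ are independent, linearity gives $\lambda(h)=\lambda(h+h')=\lambda(h')$. Any two nonzero images are both independent of a suitable third. So $H_2=\lambda(x,u)H_1$, with $\lambda$ smooth.

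The symmetry of third derivatives now gives

$$\partial_{x_k}\lambda\,(H_1)_{ij}=\partial_{x_i}\lambda\,(H_1)_{kj}.$$

If $\nabla_x\lambda\ne0$, all columns of $H_1$ would be parallel to it. Hence $\nabla_x\lambda=0$, and similarly $\nabla_u\lambda=0$.

By analyticity $H_2=\lambda H_1$ everywhere, with a constant $\lambda\ne0$. Then $\Delta B=\lambda\Delta A$. The analytic function $\Delta A$ does not vanish identically on $W$, so (11) gives $\lambda>0$. ∎

Remark. The rank condition is needed. The scalar game $f_1=-x^2-xu$, $f_2=-u^2-(x+x^3)u$ is submodular, so it satisfies (a) by [7], but it does not satisfy (c).

Finally we treat games without penalties. Put

$$M_i=Q(\nabla_xf_1)\,H_i\;Q(\nabla_uf_2),\qquad i=1,2.$$

A function $\Phi$ is an *ordinal potential* [6] on a box if $\Phi(\cdot,u)$ orders points there as $f_1(\cdot,u)$ does, and $\Phi(x,\cdot)$ as $f_2(x,\cdot)$ does.

**THEOREM 5.** *Let $f_1,f_2$ be of class $C^\infty$, and let $M_1,M_2$ both have rank at least two on a dense set. Suppose that the game has an equilibrium on every product of two segments. Then either each cost is quasiconvex in the player's own variable, or there is a box on which the game has a smooth ordinal potential and $M_1$ is a positive multiple of $M_2$ at each point.*

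PROOF. Suppose by symmetry that $f_1$ is not quasiconvex in $x$. By the Lemma take a tie $(p_0,q_0,u_0)$ with the rank condition at both ends. We work near it.

On a level surface of $f_1(\cdot,u)$, the map sending a point to the direction of $B$ has the rank of $M_2$. Hence $B$ takes three independent values on every open piece of the surface. In particular, moving $p_0$ slightly in its level surface, we may assume that $B(p_0,u_0)$ and $B(q_0,u_0)$ are independent.

The system (9) has no solution. By Gordan's alternative and this independence, at every nearby tie

$$A(p,u)-\lambda B(p,u)=A(q,u)-\mu B(q,u),\tag{12}$$

where $\lambda,\mu\ge0$ are unique and depend smoothly on the tie.

Fix $u$ and the common value $c$ of $f_1$. Then $p$ and $q$ vary independently on two pieces of the level surface. By (12), every line $\Lambda_p=A(p,u)+\mathbb RB(p,u)$ meets every line $\Lambda_q$. We show that all these lines have a common point.

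Suppose that $\Lambda_q$ and $\Lambda_{q'}$ are skew. The direction of $\Lambda_p$ is a smooth function of its two points of intersection with them. So the map sending $p$ to this pair of points has rank two. Thus the lines $\Lambda_p$ include all lines joining an interval $I\subset\Lambda_q$ to an interval $I'\subset\Lambda_{q'}$.

A line meeting all joins from a point $z\in I$ either passes through $z$ or lies in the plane spanned by $z$ and $\Lambda_{q'}$. If this holds for every $z\in I$, the line is $\Lambda_q$ or $\Lambda_{q'}$. The second family would then have only two directions, which is false.

Now take three lines $\Lambda_q$ with independent directions. They meet in pairs and are not coplanar, so they have a common point $C$. A line meeting all three passes through $C$. Hence every $\Lambda_p$ does, and then in the same way every $\Lambda_q$ does.

Both sides of (12) are therefore equal to $C=C(u,c)$, which is smooth. Near $(p_0,u_0)$ we obtain

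$$\nabla_uf_1(x,u)-C(u,f_1(x,u))=\lambda(x,u)\,\nabla_uf_2(x,u),\qquad\lambda\ge0.\tag{13}$$

Differentiating in $x$ and multiplying by the two matrices $Q$, we have $M_1=\lambda M_2$. So $\lambda>0$.

On the $(u,c)$-space consider the form $\omega=dc-\langle C,du\rangle$. We have $\omega\wedge d\omega=\omega\wedge\Omega$, where the two-form $\Omega(u,c)$ contains only the differentials $du_j$.

For fixed $x$, the map $u\mapsto(u,f_1(x,u))$ pulls $\omega$ back to $\lambda\,d_uf_2$, by (13). So it pulls $\omega\wedge d\omega$ back to zero, that is,

$$d_uf_2(x,u)\wedge\Omega(u,f_1(x,u))=0.$$

As $x$ runs over a level surface, the first factor takes three independent values and the second is fixed. Hence $\Omega=0$.

By the theorem of Frobenius there is locally a function $\varphi(u,c)$ with $d\varphi=\varphi_c\,\omega$ and $\varphi_c>0$. Put $\Phi(x,u)=\varphi(u,f_1(x,u))$. For fixed $u$ it is a strictly increasing function of $f_1$. By (13), $\nabla_u\Phi=\varphi_c\lambda\nabla_uf_2$. Taking $f_2$ as one of the $u$-coordinates, we see that on a smaller box $\Phi(x,\cdot)$ is a strictly increasing function of $f_2(x,\cdot)$. ∎

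**COROLLARY 3.** *Consider a game of finitely many players with real analytic costs on a product of open convex sets. Suppose that each player has a partner such that, at some strategy profile, the matrices $M_1,M_2$ of this pair have rank at least two and are not proportional. Then the game has an equilibrium on every product of compact convex sets if and only if each cost is quasiconvex in the player's own variable.*

PROOF. Sufficiency is [4], [5]. Suppose that some cost is not quasiconvex. This remains true on an open set of strategies of the other players. By analyticity the hypothesis on this player and the partner holds on a dense open set.

We can therefore restrict the remaining players to single points so that quasiconvexity still fails and the hypothesis holds at some point of the resulting two-person game. It then holds on a dense set of that game. Both alternatives of Theorem 5 are excluded, so some product of segments has no equilibrium. ∎

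## CONCLUSION

In this paper we asked which hypotheses are needed when a minimax problem is to be solvable for all convex constraints.

For continuous functions, Property (O) is decided on pairs of segments (Theorem 1), and Property (A) is equivalent to Condition (H) (Theorem 2). Together with the convergence proof of [1], this gives the exact class of continuous objectives to which that penalty method applies for every admissible system of constraints.

Under the stated smoothness and rank conditions, quasiconvexity is necessary in Sion's theorem (Corollary 2) and in the equilibrium theorem (Corollary 3). With penalties, a weighted potential is the only alternative to convexity in analytic two-person games satisfying the rank condition of Theorem 4.

The second alternatives of Theorems 3 and 5 are only local, and the rank condition of Theorem 5 requires at least three variables for each player. When $M$ vanishes identically, we have no description of Property (O) more explicit than Theorem 1.
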